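\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Low-dose phase retrieval without alignment:\\
the optimal order of the dose under unknown cyclic shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study phase retrieval from Poisson counts when an object with $n$ pixels undergoes a new, unknown cyclic shift before each exposure, and an exposure yields only $\nu\le n/\log n$ photons on average. We assume that $99\%$ of the Fourier magnitudes of the object exceed a small fixed fraction of their root mean square. With the best passive measurement design, the number of exposures needed for a small relative error $\eps$ is then of order $n/(\eps^2\nu(1-e^{-\nu}))$. Hence, down to one photon per exposure, unknown shifts raise the total dose by only a constant factor. In contrast, Gaussian measurements and direct imaging need $\Omega(n^2)$ photons at $\nu=1$. Our estimator solves a nonconvex problem. If $n$ is a power of two, a spectral variant runs in nearly linear time and, for typical objects, needs only $n\operatorname{polylog}n$ additional photon pairs. For general finite groups acting on themselves and fixed $\nu$, non-adaptive designs attain total dose $\mathcal O(n)$ exactly when the groups have abelian subgroups of bounded index.
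\end{abstract}

\noindent\textbf{Keywords:} phase retrieval, low-dose imaging, dose fractionation, multi-reference alignment, spectral method

\section{Introduction}

A protein or a virus survives only a small dose of radiation. The dose needed for a reconstruction is therefore spread over many exposures, often of many identical copies. By the dose fractionation principle of Hegerl and Hoppe \cite{HH}, only the total dose matters, provided that the exposures can be aligned. This proviso is a basic obstacle in biological imaging. Specimens drift, copies arrive at unknown positions, and a weak exposure does not reveal its position \cite{Hen}.

For a motionless object, Dirksen, Krahmer, R\"omer and Salanevich \cite{DKRS} proved that the spectral method tolerates an arbitrarily small dose per Gaussian measurement if the number of measurements grows accordingly. Minimax rates for Poisson phase retrieval with known pose were subsequently studied in \cite{HLN}. We ask what becomes of the trade-off between dose and sampling complexity when the pose is unknown and changes between exposures.

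Let $G$ be a finite group of order $n\ge2$. It acts on objects $x\in\C^G$, $\|x\|_2=1$, by $(U_gx)(h)=x(g^{-1}h)$. The main example is $G=\mathbb Z_q^2$, which shifts a $q\times q$ image cyclically. In exposure $i\in[M]$, the object has an unobserved pose $g_i$, drawn independently and uniformly from $G$. We record conditionally independent counts
\begin{equation}\label{P}
y_{ij}\sim \mathit{Poisson}\bigl(\nu|\langle a_{ij},U_{g_i}x\rangle|^2\bigr)\tag{P}
\end{equation}
or, with the one-bit detector of \cite{DKRS},
\begin{equation}\label{B}
y_{ij}\sim \mathit{Bernoulli}\bigl(1-\exp(-\nu|\langle a_{ij},U_{g_i}x\rangle|^2)\bigr).\tag{B}
\end{equation}
A \emph{design} is a finite family $(a_{ij})_j$ with $\sum_ja_{ij}a_{ij}^*=I$. It describes a passive optical system without losses. Lossy systems can be completed to designs, so our lower bounds cover them too. An exposure contains $\nu$ photons on average. We write
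\[
N=M\nu,\qquad \Neff=M\nu(1-e^{-\nu})
\]
for the total dose and for the expected number of photons that are not alone in their exposure. The error of an estimate $\hat x$ is
\[
\dist(\hat x,x)=\min_{g\in G,\ |\omega|=1}\|\hat x-\omega U_gx\|_2 .
\]

Let $R_x$ be the matrix with columns $U_gx$. Its singular values have mean square one, and for abelian $G$ they are the Fourier magnitudes of $x$. For $\kappa\ge1$, let
\[
\X_\kappa=\{x:\ \|x\|_2=1,\ \text{at least $0.99n$ singular values of $R_x$ are $\ge1/\kappa$}\}.
\]
For an absolute constant $\kappa_0$, the class $\X_{\kappa_0}$ contains $99\%$ of the unit sphere (Lemma~\ref{l:haar}). A \emph{scheme} consists of designs and an estimator. We call it \emph{$\eps$-accurate on $\X_\kappa$} if $\Prob(\dist(\hat x,x)\le\eps)\ge0.9$ for each $x\in\X_\kappa$. For the model \eqref{P}, fixed $\kappa\ge\kappa_0$, $\eps\le1/60$, large $n$ and $\nu\le n/\log n$, we prove the following.

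\begin{enumerate}
\item For abelian $G$, an effective dose $\Neff$ of order $n/\eps^2$ is sufficient, and it is necessary even for adaptively chosen designs (Theorems~\ref{t:main} and~\ref{t:converse}). For $\nu\ge1$, this is the order of the dose needed with known poses. \emph{Dose fractionation thus holds up to a constant, without alignment, down to one photon per exposure and no further.}
\item If, in addition, $n$ is a power of two, a spectral method runs in time $\mathcal O(N\log n)$. It needs $\Neff=\mathcal O(n/\eps^2+n\log^8n)$ for most objects on the sphere (Theorem~\ref{t:spectral}).
\item The design is essential. At $\nu=1$, complex Gaussian measurements and direct imaging need $N=\Omega(n^2)$. Gaussian measurements, with at least $\nu^2$ vectors per exposure, lose a power of $n$ for all $1\le\nu\le2.36\log n$ (Theorems~\ref{t:gauss} and~\ref{t:designs}).
\item For fixed $\nu$ and $\eps$, non-adaptive schemes with $N=\mathcal O(n)$ exist if and only if $G$ has an abelian subgroup of bounded index (Corollary~\ref{c:groups}).
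\end{enumerate}
The lower bounds also hold for \eqref{B}, whose data are a function of those of \eqref{P}. The abelian upper bounds carry over if the detector is fine enough (Remark~\ref{r:bernoulli}).

The closest earlier results concern multi-reference alignment, where shifted copies of $x$ are observed directly in Gaussian noise \cite{PWBRS}. Romanov, Bendory and Ordentlich \cite{RBO} showed that, in high dimensions, unknown shifts are harmless only above a signal-to-noise ratio of $2\log n$ per copy. At constant signal-to-noise ratio, and for continuous shifts and many copies, Dou, Fan and Zhou \cite{DFZ} found a minimax relative squared error of order $n^2/M$. Our results show that for photon counts and cyclic shifts, barriers of this kind belong to the instrument and can be removed by changing it. Correlations within weak exposures have long been used in single-particle scattering \cite{Kam,AMG}, and Elser \cite{Els} studied the information lost through unknown orientations. These works consider a fixed instrument. Ptychography with unknown positions was investigated numerically in \cite{Wel}.

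Section~\ref{s:method} describes the design and the estimator. Section~\ref{s:upper} contains the recovery guarantees and Section~\ref{s:lower} the lower bounds.

\section{Problem formulation}\label{s:method}

We write $\langle a,w\rangle=a^*w$ and $\sgn0=1$, and we use $C,c>0$ for absolute constants that may change from line to line. Let $o$ be the neutral element of $G$, let $(\delta_g)$ be the standard basis, and put $\delta=\delta_o$. Convolution is $(x*t)(g)=\sum_hx(h)t(h^{-1}g)$. Thus $U_gx=\delta_g*x$ and $R_tx=x*t$. The matrices $R_t$ are exactly those that commute with all $U_g$. We call $t$ a \emph{filter} and set $\|t\|_\op=\|R_t\|$.

For every design, the number of photons in an exposure is $\mathit{Poisson}(\nu)$, whatever the object and the pose. Given this number and the pose $g$, the randomly ordered photons are independent, and each hits pixel $j$ with probability $|\langle a_j,U_gx\rangle|^2$.

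\paragraph{The design.}
First let $G$ be abelian, with characters $\chi_k$ indexed additively. Put $e_k=\chi_k/\sqrt n$ and $X_k=\sum_gx(g)\overline{\chi_k(g)}$. The design with \emph{shear} $s$ consists of the $4n$ vectors
\begin{equation}\label{eq:shear}
(e_{k+s}+\zeta e_k)/\sqrt8,\qquad \zeta\in\{\pm1,\pm\mathrm i\}.
\end{equation}
These are four coded diffraction patterns with sinusoidal masks, recorded simultaneously. Such polarization measurements are known from phase retrieval with a fixed pose \cite{CESV,BCM}. They are useful here because the pose enters only through the single phase $\chi_s(g)$, which cancels when two photons of one exposure are correlated.

For general $G$, let $d_\sigma$ be the dimension of an irreducible unitary representation $\sigma$, and let $D=\max_\sigma d_\sigma$. The functions $\sqrt{d_\pi/n}\,\pi_{ab}$, with $\pi$ irreducible, form an orthonormal basis $(e_k)$ of $\C^G$. Let $\pi_k$ be the representation to which $e_k$ belongs, and set
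\[
E_\sigma=\{(k,l):\ \pi_k\text{ occurs in }\sigma\otimes\pi_l\}.
\]
The representations occurring in $\sigma\otimes\pi_l$ satisfy $\sum d_\pi^2\le D\sum d_\pi\le D^3$. Moreover, $(k,l)\in E_\sigma$ if and only if $\pi_l$ occurs in $\bar\sigma\otimes\pi_k$. Hence each index appears at most $D^3$ times in each position. The vectors
\begin{equation}\label{eq:design}
a_{k,l,\zeta}=(e_k+\zeta e_l)/\sqrt{8D^3},\qquad (k,l)\in E_\sigma,\quad\zeta\in\{\pm1,\pm\mathrm i\},
\end{equation}
therefore satisfy $\sum aa^*=\sum_{E_\sigma}(e_ke_k^*+e_le_l^*)/(2D^3)\preceq I$. We complete them to a design by adding multiples of the $e_k$. For abelian $G$, we have $D=1$, and $\sigma=\chi_s$ gives \eqref{eq:shear}.

\paragraph{Photon pairs.}
For $w\in\C^G$, write $\sigma[w]=\sum_hw(h)\sigma(h)$. Given filters $t_1,t_2$, we assign to a photon in pixel $(k,l,\zeta)$ the matrix
\[
\xi(t_1,t_2)=2D^3\zeta\;\sigma\bigl[(e_l*t_1)\,\overline{(e_k*t_2)}\bigr].
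\]
Photons in the added pixels get $\xi=0$. Two photons of one exposure, with matrices $\xi$ and $\xi'$, give the number
\[
S(t_1,t_2,t_3,t_4)=d_\sigma^{-1}\tr\bigl(\xi'(t_3,t_4)^*\xi(t_1,t_2)\bigr).
\]
Let $b=\max\{1,\lfloor\nu/4\rfloor\}$. We discard exposures with fewer than $2b$ photons. From each remaining exposure, we draw $b$ disjoint ordered pairs of photons at random.

\paragraph{The estimator.}
We use three batches of $\lfloor M/3\rfloor$ exposures. In the first batch, $\sigma$ is trivial. In the other two, $\sigma$ is drawn independently for each exposure, with the Plancherel probabilities $d_\sigma^2/n$. For abelian $G$, this means a uniformly random shear. Let $K_1(t)$ and $K_2(t)$ be the averages of $\operatorname{Re}S(t,t,t,t)$ over the pairs of the first and the second batch. They estimate $\|x*t\|_2^4$ and $\|x*t\|_4^4$, respectively. We choose $t$ to
\begin{equation}\label{eq:opt}
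\text{maximize}\quad K_2(t)\qquad\text{subject to}\quad K_1(t)\le1.01,\quad\|t\|_\op\le\kappa .
\end{equation}
This is the kurtosis criterion of blind deconvolution \cite{Wig,SW}, evaluated on photon pairs. Its purpose is to concentrate $x*t$ on one pixel. We say that $t$ is \emph{focusing} if $f=x*t$ satisfies
\begin{equation}\label{eq:focus}
\|t\|_\op\le\kappa,\qquad\|f\|_\infty\ge\tfrac12,\qquad\|f\|_\infty^2\ge0.9\|f\|_2^2 .
\end{equation}
For $u\in G$, let $\hat F(u)$ be the average of $S(\delta_{u^{-1}},t,t,t)$ over the third batch. If $t$ is focusing, then $\hat F$ is a noisy and slightly blurred copy of $x$. Lemma~\ref{l:invert} removes the blur and returns $\hat x$. No pose is estimated at any stage.

We do not know how to solve \eqref{eq:opt} efficiently. Lemma~\ref{l:spectral} replaces it by a spectral method, which applies the leading-eigenvector approach of \cite{DKRS} to photon pairs.

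\section{Recovery guarantees}\label{s:upper}

In this section, $x\in\X_\kappa$ and $\nu\le n/\log n$, and the poses may be any fixed sequence. In the lemmas, we condition on the photon numbers. In Lemmas~\ref{l:filter} and~\ref{l:variance}, we assume that every batch retains at least $M'$ exposures, and thus at least $P=bM'$ pairs. We begin with the expectation of $S$.

\begin{lemma}\label{l:mean}
Let $f_j=x*t_j$ and $c_\sigma(h)=\tr\sigma(h)/d_\sigma$. Then $|S|\le4D^6\prod_{j}\|t_j\|_\op$ and, for every pose,
\begin{equation}\label{eq:mean}
\E[S\mid\sigma]=d_\sigma^{-1}\tr\bigl(\sigma[f_3\bar f_4]^*\sigma[f_1\bar f_2]\bigr)
=\sum_{h,h'}c_\sigma(h'^{-1}h)\,(f_1\bar f_2)(h)\,(\bar f_3f_4)(h').
\end{equation}
If $\sigma$ has the Plancherel distribution, then $\E c_\sigma=\delta$.
\end{lemma}

\begin{proof}
Since $\|\sigma[w]\|\le\|w\|_1$, we have $\|\xi(t_1,t_2)\|\le2D^3\|t_1\|_\op\|t_2\|_\op$. This bounds $S$.

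Let $w=U_gx$ and $w_k=\langle e_k,w\rangle$. The identity $\sum_\zeta\zeta|w_k+\bar\zeta w_l|^2=4\bar w_kw_l$ gives
\[
\E[\xi(t_1,t_2)\mid\sigma]=\sum_{(k,l)\in E_\sigma}\bar w_kw_l\;\sigma\bigl[(e_l*t_1)\overline{(e_k*t_2)}\bigr].
\]
The function $e_l*t_1$ is a combination of matrix coefficients of $\pi_l$. Its product with an entry of $\sigma$ is a combination of coefficients of $\sigma\otimes\pi_l$. By Schur orthogonality, the summand vanishes for $(k,l)\notin E_\sigma$. We may therefore sum over all $(k,l)$ and obtain
\[
\E[\xi(t_1,t_2)\mid\sigma]=\sigma\bigl[(w*t_1)\overline{(w*t_2)}\bigr]=\sigma(g)\,\sigma[f_1\bar f_2].
\]
The two photons are independent given $\sigma$ and $g$, and $\sigma(g)^*\sigma(g)=I$. This proves \eqref{eq:mean}. The last claim is the formula $\sum_\sigma d_\sigma\tr\sigma(h)=n\delta(h)$ for the regular character.
\end{proof}

The bound on $S$ does not depend on $n$. This allows us to control all filters simultaneously with $\mathcal O(n)$ pairs.

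\begin{lemma}\label{l:filter}
If $P\ge C\kappa^8D^{12}n$ and $M'\ge C\log n$, then with probability at least $0.97$ every solution of \eqref{eq:opt} is focusing.
\end{lemma}

\begin{proof}
Fix one of the first two batches and condition on its representations. The pairs are then independent. Let $Z(t_1,\dots,t_4)$ be the centered average of $\operatorname{Re}S$, which is a real multilinear form. The unit ball of $\|\cdot\|_\op$ has a $1/8$-net with at most $17^{2n}$ points. Replacing the arguments one at a time shows that the supremum of $|Z|$ over this ball is at most twice its maximum over the net. By Hoeffding's inequality and a union bound over $17^{8n}$ quadruples, the supremum is at most $CD^6\sqrt{n/P}\le0.01\kappa^{-4}$ with probability at least $0.99$.

Next, $|c_\sigma|\le1$ and $c_\sigma(o)=1$. By Hoeffding's inequality, with probability at least $0.99$ the average of $c_\sigma(h)$ over the second batch has modulus at most $0.01$ for all $h\ne o$. On these three events, \eqref{eq:mean} shows that for all $\|t\|_\op\le\kappa$ and $f=x*t$,
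\[
\bigl|K_1(t)-\|f\|_2^4\bigr|\le0.01,\qquad\bigl|K_2(t)-\|f\|_4^4\bigr|\le0.01+0.01\|f\|_2^4 .
\]

Let $\varphi(r)=1/r$ for $r\ge\kappa^{-2}$ and $\varphi(r)=0$ otherwise. The matrix $\varphi(R_x^*R_x)R_x^*$ commutes with all $U_g$, so it equals $R_{t_0}$ for a filter with $\|t_0\|_\op\le\kappa$. For $f_0=x*t_0$, the matrix $R_{f_0}=R_{t_0}R_x$ is an orthogonal projection of rank at least $0.99n$. Its trace is $nf_0(o)$ and its squared Frobenius norm is $n\|f_0\|_2^2$. Hence $f_0(o)=\|f_0\|_2^2\in[0.99,1]$. It follows that $t_0$ is feasible and that $K_2(t_0)\ge0.99^4-0.02\ge0.94$.

Every solution therefore has $\|f\|_2^4\le1.02$ and $\|f\|_4^4\ge0.919\ge0.9\|f\|_2^4$. Together with $\|f\|_4^4\le\|f\|_\infty^2\|f\|_2^2$, this gives \eqref{eq:focus}.
\end{proof}

For $z\in\C^G$, define $\phi(z)(g)=|z(g^{-1})|^2\,\overline{z(g^{-1})}$.

\begin{lemma}\label{l:variance}
Fix a filter with $\|t\|_\op\le\kappa$, and let $f=x*t$ and $F=\phi(f)*x$. Then
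\[
\E\|\hat F-F\|_2^2\le17\kappa^6D^{12}n/P .
\]
\end{lemma}

\begin{proof}
We have $(x*\delta_{u^{-1}})(h)=x(hu)$ and $\|\delta_{u^{-1}}\|_\op=1$. Lemma~\ref{l:mean} gives
\[
\E\hat F(u)=\sum_hx(hu)|f(h)|^2\overline{f(h)}=F(u).
\]
Given the representations, each of the $n$ entries of $\hat F$ has variance at most $16D^{12}\kappa^6/P$.

It remains to bound the variance of the conditional mean. Put $w_u(h)=x(hu)\overline{f(h)}$. By \eqref{eq:mean}, the conditional mean of one pair at entry $u$ has squared modulus at most $\|f\|_2^4\,d_\sigma^{-1}\|\sigma[w_u]\|_F^2$. Its expectation over $\sigma$ is $\|f\|_2^4\|w_u\|_2^2$, because $\E c_\sigma=\delta$. Summing over $u$ gives $\|f\|_2^6\le\kappa^6$. The representations are independent, so this part contributes at most $\kappa^6/M'=\kappa^6b/P\le\kappa^6n/P$.
\end{proof}

The blur $\phi(f)$ depends on the unknown object. The next lemma shows that it can be computed from $F$ itself.

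\begin{lemma}\label{l:invert}
Let $t$ be focusing, $\Delta=\|\hat F-F\|_2$ and $j\ge1$. From $t$ and $\hat F$, one can compute a unit vector $\hat x$ with
\[
\dist(\hat x,x)\le C\kappa\Delta+(3/5)^j,
\]
using $\mathcal O(j)$ convolutions and one deconvolution.
\end{lemma}

\begin{proof}
We may assume $\kappa\Delta\le1/32$, since otherwise any unit vector will do. Replacing $x$ by $\omega U_gx$ does not change $F$. By \eqref{eq:focus}, we may thus assume $f=a(\delta+z_*)$, where $a\ge1/2$ and $z_*$ belongs to
\[
\mathcal B=\{z:\ z(o)=0,\ \|z\|_2\le1/3\}.
\]
For $z,z'\in\mathcal B$, we have $\|\phi(z)\|_1\le1/27$, and differentiation along the segment between them gives
\begin{equation}\label{eq:lip}
\|\phi(z)-\phi(z')\|_1\le\tfrac13\|z-z'\|_2,\qquad
\bigl|\|z\|_4^4-\|z'\|_4^4\bigr|\le\tfrac4{27}\|z-z'\|_2 .
\end{equation}
We use Young's inequality $\|v*w\|_2\le\|v\|_1\|w\|_2$ throughout. By definition,
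\[
F=a^3(\delta+\phi(z_*))*x,\qquad F*t=a^4(\delta+\phi(z_*))*(\delta+z_*).
\]
In particular, $(F*t)(o)=a^4(1+\|z_*\|_4^4)\ge1/16$. Put $\psi=(F*t)/(F*t)(o)$, so that $\|\psi\|_2\le\frac{28}{27}\cdot\frac{\sqrt{10}}3\le1.1$. Then $z_*$ is a fixed point of
\[
\mathcal M_\psi(z)=(1+\|z\|_4^4)\psi-\delta-\phi(z)*(\delta+z).
\]
By \eqref{eq:lip}, the Lipschitz constant of this map on $\mathcal B$ is at most
\[
\tfrac4{27}\cdot1.1+\tfrac13\cdot\tfrac{\sqrt{10}}3+\tfrac1{27}<\tfrac35 .
\]

Let $\hat\psi=(\hat F*t)/(\hat F*t)(o)$. Since $\|\hat F*t-F*t\|_2\le\kappa\Delta\le1/32$, we have $\|\hat\psi-\psi\|_2\le C\kappa\Delta$. Start from $z_0=0$, and let $z_{i+1}$ be the projection of $\mathcal M_{\hat\psi}(z_i)$ onto $\mathcal B$. Then
\[
\|z_{i+1}-z_*\|_2\le\tfrac35\|z_i-z_*\|_2+2\|\hat\psi-\psi\|_2,
\]
and so $\|z_j-z_*\|_2\le(3/5)^j+C\kappa\Delta$.

Finally, solve $(\delta+\phi(z_j))*w=\hat F$. The inverse of this convolution has norm at most $27/26$, and
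\[
(\delta+\phi(z_j))*(w-a^3x)=\hat F-F+a^3(\phi(z_*)-\phi(z_j))*x .
\]
Hence $\|a^{-3}w-x\|_2\le\frac{27}{26}\bigl(8\Delta+\frac13\|z_j-z_*\|_2\bigr)$. We return $\hat x=w/\|w\|_2$, which at most doubles this error. If a division by zero occurs anywhere, we return an arbitrary unit vector.
\end{proof}

These lemmas yield the main recovery guarantee.

\begin{theorem}\label{t:main}
Let $\kappa\ge1$, $0<\eps\le1$ and $0<\nu\le n/\log n$. In the model \eqref{P}, the non-adaptive scheme of Section~\ref{s:method} is $\eps$-accurate on $\X_\kappa$ whenever
\[
M\nu(1-e^{-\nu})\ge C\kappa^8D^{12}\,\frac n{\eps^2}.
\]
This holds for every fixed sequence of poses. For abelian $G$, we have $D=1$.
\end{theorem}

\begin{proof}
Let $p$ be the probability that an exposure is retained. If $\nu<8$, then $b=1$ and $p\ge e^{-8}\nu^2/2$. If $\nu\ge8$, then $\nu/8\le b\le\nu/4$, and $p\ge1/2$ by Chebyshev's inequality. In both cases, $pb\ge c\nu(1-e^{-\nu})$. Since $b\le n/\log n$, the assumption implies $\Neff/b\ge C\log n$. By Chernoff's inequality, with probability at least $0.99$ every batch retains at least $M'=c\Neff/b$ exposures.

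Lemma~\ref{l:filter} now gives a focusing filter, which is independent of the third batch. By Lemma~\ref{l:variance} and Markov's inequality, $\Delta^2\le C\kappa^6D^{12}n/\Neff$ with probability at least $0.99$. Apply Lemma~\ref{l:invert} with $(3/5)^j\le\eps/2$.
\end{proof}

We turn to the spectral method. Let $G$ be abelian of order $n=2^J$. Decompose its dual group into cyclic factors, and let $\mathcal D$ consist of the nonzero multiples $2^is$ of their generators $s$. Then $|\mathcal D|=J$, and every frequency is the sum of a unique subset of $\mathcal D$. For a known $\lambda\ge\kappa$ and a small absolute constant $c_0$, we assume
\begin{equation}\label{eq:holes}
\#\{k:\ |X_k|<1/\lambda\}\le(c_0/J)^2\,n .
\end{equation}
The method estimates the products $X_{k+s}\bar X_k$ by leading eigenvectors. It then chains their phases, as is done in speckle imaging \cite{KT}.

\begin{lemma}\label{l:spectral}
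Assume \eqref{eq:holes}, and suppose that $P\ge C\lambda^4nJ^3$ pairs are available for each shear in $\mathcal D\cup\{0\}$. Then, with probability at least $0.95$, a focusing filter can be computed in $\mathcal O(PJ^2)$ operations.
\end{lemma}

\begin{proof}
Put $\beta=c_0/J$, $\|v\|_\circ=\|v\|_2/\sqrt n$, $p_k=\sgn X_k$ and $u_s(k)=p_{k+s}\bar p_k$.

\emph{Step 1: magnitudes.} With shear $0$, a photon has frequency $k$ with probability $|X_k|^2/n$. Let $\rho_k^2/n$ be the observed proportion among $P$ photons, with $\rho_k\ge0$. By Bernstein's inequality, with probability at least $0.99$,
\[
\max_k\bigl|\rho_k-|X_k|\bigr|\le C\sqrt{nJ/P}\le\beta/\lambda .
\]
Set $w_k=1/\max\{\rho_k,1/\lambda\}$. Then $w_k\le\lambda$ and $w_k|X_k|\le1+\beta$. If $|X_k|\ge1/\lambda$, then also $w_k|X_k|\ge1-\beta$. By \eqref{eq:holes}, $\|wX-p\|_\circ\le2\beta$. Hence $\mu_s(k)=w_kw_{k+s}X_{k+s}\bar X_k$ satisfies $\|\mu_s-u_s\|_\circ\le6\beta$.

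\emph{Step 2: leading eigenvectors.} Fix $s\in\mathcal D$. To a photon in pixel $(k,\zeta)$ of \eqref{eq:shear}, assign the vector $\eta$ whose only nonzero entry is $\eta(k)=2n\bar\zeta w_kw_{k+s}$. In pose $g$, we have $\E\eta=\overline{\chi_s(g)}\mu_s$. A pair therefore satisfies $\E\,\eta\eta'^*=\mu_s\mu_s^*$. The index $k$ has probability $(|X_k|^2+|X_{k+s}|^2)/(2n)$, so
\[
\|\eta\|_2\le2n\lambda^2,\qquad\|\E\,\eta\eta^*\|\le Cn\lambda^2,\qquad\E\|\eta\|_2^2\le Cn^2\lambda^2 .
\]
We use the matrix Bernstein inequality \cite{Tro} in the following form. Suppose that $P$ independent $n\times n$ matrices satisfy $\|Z\|\le R$ and $\|\E ZZ^*\|,\|\E Z^*Z\|\le v$. Then, with probability at least $1-1/(100n)$, their average is within $C(\sqrt{vJ/P}+RJ/P)$ of its mean. For $Z=\eta\eta'^*$, we can take $R=4n^2\lambda^4$ and $v=Cn^3\lambda^4$. Thus
\[
Y_s=\frac1{2P}\sum_{\text{pairs}}(\eta\eta'^*+\eta'\eta^*)
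\]
satisfies $\|Y_s-\mu_s\mu_s^*\|\le\beta n$, and hence $\|Y_s-u_su_s^*\|\le C\beta n$. By the Davis--Kahan theorem, its leading eigenvector, scaled to norm $\sqrt n$, is within $C\beta$ of a unimodular multiple of $u_s$ in $\|\cdot\|_\circ$.

The matrix $Y_s$ has at most $2P$ nonzero entries, and its other eigenvalues have modulus at most half the leading one. From a random start, $\mathcal O(J)$ power iterations find the eigenvector to accuracy $\beta$ with probability at least $1-1/(100n)$. Taking entrywise signs at most doubles the error. With probability at least $0.98$, we obtain for all $s\in\mathcal D$ vectors $v_s$ with unimodular entries such that
\[
\|v_s-\omega_su_s\|_\circ\le\beta':=C_1\beta .
\]
Here the $\omega_s$ are unknown unimodular numbers, and $C_1$ does not depend on $c_0$.

\emph{Step 3: consistent phases.} Put $v_0\equiv1$ and $\omega_0=\vartheta_0=1$. We process $s$ after $2s$. Multiply $v_s$, and accordingly $\omega_s$, by a unimodular number that minimizes $\|v_s\,v_s(\cdot+s)-v_{2s}\|_\circ$. Since $u_s\,u_s(\cdot+s)=u_{2s}$, the minimum is at most $3\beta'$. Consequently, $|\omega_s^2-\omega_{2s}|\le6\beta'$. For the analysis, let $\vartheta_s$ be a square root of $\vartheta_{2s}$ closest to $\omega_s$. Then $|\omega_s+\vartheta_s|\ge\sqrt2$, and by induction
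\[
|\omega_s-\vartheta_s|\le\bigl(6\beta'+|\omega_{2s}-\vartheta_{2s}|\bigr)/\sqrt2\le15\beta' .
\]
The relations $\vartheta_s^2=\vartheta_{2s}$ and $\vartheta_0=1$ imply that $\vartheta_s=\chi_s(g)$ on $\mathcal D$ for some $g\in G$. With $p'_k=\chi_k(g)p_k$, we get $\|v_s-p'_{\cdot+s}\overline{p'}\|_\circ\le16\beta'$.

\emph{Step 4: the filter.} Choose a uniformly random frequency $k_0$ and put $q(k_0)=1$. Go through $s\in\mathcal D$ in a fixed order, and set $q(k+s)=v_s(k)q(k)$ for all $k$ defined in earlier rounds. For a fixed offset $k$, the error $|q(k_0+k)-p'_{k_0+k}\overline{p'_{k_0}}|$ is at most a sum of $J$ entrywise errors of the $v_s$, each taken at a uniformly distributed frequency. Hence $\E\|q-\overline{p'_{k_0}}p'\|_\circ^2\le(16J\beta')^2$. For small $c_0$, this norm is at most $0.01$ with probability at least $0.99$.

Let $t$ have Fourier coefficients $T_k=\overline{q(k)}/\max\{\rho_k,1/\kappa\}$. Then $\|t\|_\op\le\kappa$. As in Step~1, $|X_kT_k|\le1+\beta$ for all $k$, and $|X_kT_k|\ge1-\beta$ for at least $0.99n$ frequencies. By Parseval's identity,
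\[
\|x*t-p'_{k_0}\delta_g\|_2\le\sqrt{0.01+\beta^2}+0.01\le0.12,
\]
which implies \eqref{eq:focus}. Step~2 dominates the running time.
\end{proof}

\begin{theorem}\label{t:spectral}
Let $G$ be abelian of order $n=2^J$, and let $0<\eps\le1$ and $0<\nu\le n/\log n$. Suppose that $x\in\X_\kappa$ satisfies \eqref{eq:holes} and that
\[
M\nu(1-e^{-\nu})\ge Cn\bigl(\kappa^8\eps^{-2}+\lambda^4J^4\bigr).
\]
In the model \eqref{P}, a non-adaptive scheme with designs \eqref{eq:shear} achieves $\dist(\hat x,x)\le\eps$ with probability at least $0.9$. Given the list of photons, it needs $\mathcal O(N\log n)$ arithmetic and group operations in expectation. With probability at least $0.98$, a uniformly random object satisfies the assumptions with $\kappa=100$ and $\lambda=CJ$.
\end{theorem}

\begin{proof}
Divide half of the exposures evenly among the shears in $\mathcal D\cup\{0\}$, and use random shears in the other half. As in Theorem~\ref{t:main}, all these groups contain enough pairs with probability at least $0.99$. Apply Lemma~\ref{l:spectral} to the first half, and then Lemmas~\ref{l:variance} and~\ref{l:invert} to the second.

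Since $e_k*t=T_ke_k$, each pair contributes a multiple of a single character to $\hat F$, at constant cost. The inversion uses $\mathcal O(\log(2/\eps))$ fast Fourier transforms, and $N\ge n/\eps^2$. This gives the running time. For a uniformly random object, $\Prob(|X_k|<r)\le r^2$, so the last claim follows from Markov's inequality.
\end{proof}

\begin{remark}\label{r:bernoulli}
Let $G$ be abelian and $m_4=n^{-1}\sum_k|X_k|^4$. Divide every pixel into $K$ cells or time bins, that is, replace each vector $a$ in \eqref{eq:shear} by $K$ copies of $a/\sqrt K$. We have $\sum_a|\langle a,U_gx\rangle|^4\le m_4/n$. Hence the probability that any cell is hit twice within one exposure is at most $M\nu^2m_4/(2Kn)$ over the whole experiment. Outside this event, the data \eqref{B} and \eqref{P} coincide. Theorems~\ref{t:main} and~\ref{t:spectral} thus hold for \eqref{B} with probability $0.89$ if $K\ge50M\nu^2m_4/n$. For $\nu\le1$ and the dose of Theorem~\ref{t:main}, it suffices to take $K=\mathcal O(\kappa^8m_4/\eps^2)$. A uniformly random object has $\E m_4\le2$.
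\end{remark}

\section{Lower bounds}\label{s:lower}

From now on, the poses are independent and uniform. We first show that Theorem~\ref{t:main} has the optimal dependence on $n$, $\nu$ and $\eps$ for abelian groups. As in \cite{DFZ}, we use Assouad's method.

\begin{theorem}\label{t:converse}
Let $G$ be abelian, $\kappa\ge1$, $\nu>0$ and $0<\eps\le1/60$. Allow each design to depend on the data of earlier exposures. Every scheme that is $\eps$-accurate on $\X_\kappa$ satisfies
\[
M\nu(1-e^{-\nu})\ge\frac n{2000\,\eps^2}.
\]
If the poses are revealed, the same bound holds with $M\nu$ on the left.
\end{theorem}

\begin{proof}
Put $\eta=11\eps$ and fix a set of $d=\lfloor n/2\rfloor$ frequencies. For $\tau\in\{\pm1\}^d$, let $x_\tau$ have Fourier coefficients $e^{\mathrm i\eta\tau_k}$ on this set and $1$ elsewhere. Then $x_\tau\in\X_\kappa$ and $\|x_\tau-\delta\|_2\le\eta$. If $\tau$ and $\tau'$ differ in $H$ places, then
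\begin{equation}\label{eq:hamming}
\dist(x_\tau,x_{\tau'})^2\ge\eta^2H/n .
\end{equation}
Indeed, a nontrivial shift gives distance at least $\sqrt2-2\eta\ge1$. For the trivial shift, match each differing frequency with a distinct frequency outside the set, and use $|e^{\pm2\mathrm i\eta}-\omega|^2+|1-\omega|^2\ge2\sin^2\eta\ge\eta^2$.

Let $x_{\hat\tau}$ be a member of the family closest to $\hat x$. If $\dist(\hat x,x_\tau)\le\eps$, then \eqref{eq:hamming} shows that $\hat\tau$ has at most $4n/121\le d/10$ wrong signs. The expected number of wrong signs is therefore at most $d/5$.

Now let $x=x_\tau$ and $x'=x_{\tau'}$ differ in one sign. For every design and pose, the Hellinger affinity of the two laws of a photon is
\[
\sum_j|\langle a_j,U_gx\rangle|\,|\langle a_j,U_gx'\rangle|\ge|\langle x,x'\rangle|\ge1-2\eta^2/n .
\]
For $k$ photons, it is at least $1-2k\eta^2/n$, and hiding the pose cannot decrease it. For $k\le1$, the two laws coincide once the pose is hidden, because $(U_gx)_g$ and $(U_gx')_g$ are orthonormal bases. Averaging over $k\sim\mathit{Poisson}(\nu)$ shows that an exposure has affinity at least $1-2\eta^2\nu(1-e^{-\nu})/n$.

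Suppose that $2\eta^2\Neff/n\le1/8$. The last bound holds for every design. Integrating out the exposures in reverse order shows that the whole experiment has affinity at least $7/8$. Its total variation distance is then at most $\sqrt{1-(7/8)^2}<1/2$. For uniform $\tau$, each sign is thus wrong with probability at least $1/4$, a contradiction. Hence $\Neff>n/(1936\eps^2)$. With revealed poses, omit the observation about $k\le1$.
\end{proof}

The remaining bounds estimate the mutual information carried by one exposure, a strategy used for Gaussian noise in \cite{RBO}. In the rest of this section, $x$ is uniform on the unit sphere and $n$ exceeds an absolute constant. For a subspace $V$ that is invariant under all $U_g$, let $x^\perp$ be the component of $x$ orthogonal to $V$.

\begin{lemma}\label{l:haar}
There is an absolute constant $\kappa_0$ with $\Prob(x\in\X_{\kappa_0})\ge0.99$. If $\dim V\ge n/2$ and an estimator based on data $\mathcal Y$ is $\frac14$-accurate on $\X_{\kappa_0}$, then $I(x;\mathcal Y\mid x^\perp)\ge cn$.
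\end{lemma}

\begin{proof}
Write $x=z/\|z\|_2$ with $z\sim\mathcal{CN}(0,I/n)$. In the basis $(e_k)$, the matrix $R_z$ is block diagonal. Each block is a $d\times d$ matrix with independent $\mathcal{CN}(0,1/d)$ entries, where $d=d_\pi$ for some $\pi$. By Gram--Schmidt, the squared modulus of its determinant is distributed as $\prod_{j\le d}(\Gamma_j/d)$, with $\Gamma_j$ a Gamma variable of shape $j$. Since $\E\log\Gamma_j\ge\log j-1$ and $d!\ge(d/e)^d$, the expected logarithm is at least $-2d$. Also $\E\log\|z\|_2^2\le0$. The singular values $s_i$ of $R_x$ therefore satisfy $\E\,n^{-1}\sum_i\log s_i^2\ge-2$. As $n^{-1}\sum_is_i^2=1$, we get $\E\,n^{-1}\sum_i\log_+s_i^{-2}\le3$. Markov's inequality proves the first claim.

Write $x=x^\perp+rv$, where $v$ is uniform on the unit sphere of $V$ and independent of $x^\perp$. By concentration on the sphere, $\Prob(r<1/2)\le e^{-cn}$. If $r\ge1/2$ and $\dist(\hat x,x)\le1/4$, then $v$ lies within distance $1/2$ of one of $n$ complex lines determined by $\hat x$. If $v$ were independent of $(x^\perp,\mathcal Y)$, success would thus have probability at most $e^{-cn}+n4^{1-\dim V}\le e^{-c'n}$. Its actual probability is at least $0.89$. The data processing inequality gives $I(x;\mathcal Y\mid x^\perp)\ge0.89c'n-\log2$.
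\end{proof}

When the exposures are independent given $x$, the information in Lemma~\ref{l:haar} is at most the sum of the corresponding informations of the single exposures. We apply this first to the complex version of the measurements in \cite{DKRS}. They satisfy $\sum_ja_{ij}a_{ij}^*=I$ in expectation.

\begin{theorem}\label{t:gauss}
Suppose that each exposure uses $m$ new, known, independent vectors $a_{ij}\sim\mathcal{CN}(0,I/m)$, and let $1\le\nu\le\sqrt m$. If an estimator is $\frac14$-accurate on $\X_{\kappa_0}$, then for all $\theta\in(0,1]$,
\[
N\ge M\ge c\,\theta\,n^{1+\theta}\exp\bigl(-\nu(\Gamma(2+\theta)-1)\bigr).
\]
In particular, $N\ge cn^2e^{-\nu}$. If $0<\eta<1$ and $\nu\le(1-\eta)\log n/(1-\gamma)$, where $\gamma$ is Euler's constant, then $N\ge c\eta\,n^{1+c\eta^2}$.
\end{theorem}

\begin{proof}
Consider one exposure, and put $\alpha=\nu/m\le1$ and $p=1+\theta$. For each $g$, the vector $W_g=(m|\langle a_j,U_gx\rangle|^2)_j$ has independent standard exponential entries. Let $Q$ be the law under which the vectors $a_j$ and the counts $y_j$ are independent, with their true marginals. Thus $Q(y_j=y)=\alpha^y/(1+\alpha)^{y+1}$. Given $x$, the exposure has density
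\[
\bar L=\frac1n\sum_gL(W_g),\qquad L(W)=\prod_{j=1}^m\ell(y_j,W_j),\qquad
\ell(y,w)=\frac{(1+\alpha)^{y+1}w^ye^{-\alpha w}}{y!},
\]
with respect to $Q$. For fixed counts, $L(W_g)$ has mean one. The inequality $r\log r-r+1\le|r-1|^p/\theta$, valid for $r\ge0$, shows that the information of the exposure is at most $\theta^{-1}\E_x\E_Q|\bar L-1|^p$.

Fix $x$ and consider the linear map $\varphi\mapsto n^{-1}\sum_g\varphi(W_g)-\E\varphi(W_o)$. Its norm on $L^1$ is at most $2$. The Gaussian vectors underlying $W_g$ and $W_{g'}$ have correlation $\rho=|\langle U_gx,U_{g'}x\rangle|$, after a phase rotation that does not affect their moduli. By Mehler's formula, Hermite components of degree $i$ have correlation $\rho^i$ \cite{Jan}. A function of the moduli is even, so it has no component of degree one. Hence the covariance of $\varphi(W_g)$ and $\varphi(W_{g'})$ is at most $\rho^2\Var\varphi(W_o)$. The norm of the map on $L^2$ is therefore at most $\sqrt\Omega$, where
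\[
\Omega=\frac1n\sum_g|\langle x,U_gx\rangle|^2,\qquad\E_x\Omega=\frac1n\Bigl(1+\frac{n-1}{n+1}\Bigr)\le\frac2n .
\]
Riesz--Thorin interpolation, applied for fixed counts, gives $\E_Q|\bar L-1|^p\le2^{1-\theta}\Omega^\theta\,\E_QL(W_o)^p$.

We have $\E_QL(W_o)^p=(\sum_{y\ge0}A_y(p))^m$, where, with $w$ standard exponential,
\[
A_y(p)=Q(y_1=y)\,\E\,\ell(y,w)^p=\frac{\alpha^y(1+\alpha)^{(p-1)(y+1)}\Gamma(py+1)}{(y!)^p(1+p\alpha)^{py+1}}.
\]
Uniformly in $p\in[1,2]$ and $\alpha\le1$,
\[
A_0(p)+A_1(p)=1+\alpha(\Gamma(p+1)-1)+\mathcal O(\alpha^2).
\]
The series $\sum_y\binom{2y}yz^y=(1-4z)^{-1/2}$ gives $\sum_yA_y(2)=1+\alpha$, so $\sum_{y\ge2}A_y(2)=\mathcal O(\alpha^2)$. Moreover, $A_y(p)\le A_y(2)$, because $\E\,\ell(y,w)=1$. Since $m\alpha^2\le1$, we conclude that $\E_QL(W_o)^p\le C\exp(\nu(\Gamma(2+\theta)-1))$.

One exposure thus carries information at most $C\theta^{-1}n^{-\theta}\exp(\nu(\Gamma(2+\theta)-1))$, and Lemma~\ref{l:haar} gives the bound. For the two special cases, take $\theta=1$ and $\theta=c\eta$, using $\Gamma(2+\theta)=1+(1-\gamma)\theta+\mathcal O(\theta^2)$.
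\end{proof}

The next lemma shows that a weak exposure is uninformative whenever the orbits of its measurement vectors spread over many dimensions. In contrast, the orbit of a vector in \eqref{eq:shear} spans at most two dimensions.

\begin{lemma}\label{l:spread}
Let $\dim V\ge n/2$. Suppose that every vector $a$ of a fixed design satisfies
\[
\frac1n\sum_g|\langle a,U_gv\rangle|^2\le\frac{\|a\|_2^2}B\qquad\text{for all unit vectors }v\in V .
\]
Then the data $\mathcal Y$ of one exposure satisfy $I(x;\mathcal Y\mid x^\perp)\le9\nu e^{2\nu}/\sqrt B$. If $V=\C^G$, then also $I(x;\mathcal Y)\le C\nu e^{9\nu}/B$.
\end{lemma}

\begin{proof}
Condition on the number $k$ of photons, which is independent of $x$. Let $\mu$ be the probability measure that gives a pixel with vector $a$ the weight $\|a\|_2^2/n$. Let $u_1,\dots,u_k$ be the normalized vectors of the pixels that are hit. With respect to $\mu^{\otimes k}$, the data have density
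\[
\bar L(x)=\frac1n\sum_g|f(U_gx)|^2,\qquad f(x)=\prod_{j=1}^k\sqrt n\,\langle u_j,x\rangle .
\]
Let $f_j$ be the product with its $j$th factor omitted. We write $\E_u$ for integration against $\mu^{\otimes k}$, and take $L^p$ norms over the sphere. By the definition of a design, $\E_u\|f\|_{L^2}^2=\E_u\|f_j\|_{L^2}^2=1$.

For a unit vector $v\in V$, the product rule and the Cauchy--Schwarz inequality give
\[
|\partial_v\bar L(x)|\le2\sqrt{n/B}\,\sum_{j=1}^k\Bigl(\frac1n\sum_g|ff_j|^2(U_gx)\Bigr)^{1/2}.
\]
Given $x^\perp$, the remaining component of $x$ is uniform on a sphere of radius at most one in $V$. The Poincar\'e constant of this sphere is at most $1/(2\dim V-1)\le2/n$. Hence $\Sigma=\Var(\bar L\mid x^\perp)$ satisfies
\begin{equation}\label{eq:poincare}
(\E_x\Sigma)^{1/2}\le\sqrt{8/B}\sum_j\|ff_j\|_{L^2}\le\sqrt{8/B}\;3^k\|f\|_{L^2}\sum_j\|f_j\|_{L^2}.
\end{equation}
The last step uses H\"older's inequality and the bound $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$. This bound holds for polynomials of degree at most $k$ in Gaussian space \cite{Jan}. Polar coordinates transfer it to homogeneous polynomials on the sphere.

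Let $q=\E[\bar L\mid x^\perp]$. By Jensen's inequality, the conditional information is
\[
\E_u\E_x\bigl[\bar L\log(\bar L/q)\bigr]\le\E_u\E_x\bigl[q\log(1+\Sigma/q^2)\bigr].
\]
Using $\log(1+z)\le\sqrt z$, \eqref{eq:poincare} and the Cauchy--Schwarz inequality in $u$, we bound this by $\sqrt{8/B}\,k3^k$. If $V=\C^G$, then $q=\|f\|_{L^2}^2$, and $\log(1+z)\le z$ gives the bound $8k^29^k/B$. Finally, $\E\,k3^k=3\nu e^{2\nu}$ and $\E\,k^29^k\le81\nu e^{9\nu}$.
\end{proof}

\begin{theorem}\label{t:designs}
Consider a scheme with non-adaptive, possibly random designs that is $\frac14$-accurate on $\X_{\kappa_0}$.
\begin{enumerate}
\item[(a)] If all measurement vectors satisfy $\|a\|_\op\le\beta\|a\|_2$, then $N\ge ce^{-9\nu}n^2/\beta^2$. Direct imaging, with $a_j=\delta_j$, has $\beta=1$.
\item[(b)] For arbitrary designs, $N\ge ce^{-2\nu}D^{1/4}n$.
\end{enumerate}
\end{theorem}

\begin{proof}
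The designs are independent of $x$. We condition on them and combine Lemmas~\ref{l:haar} and~\ref{l:spread}. For (a), take $V=\C^G$. Since $\sum_g|\langle a,U_gv\rangle|^2=\|R_a^*v\|_2^2$, we may use $B=n/\beta^2$.

For (b), let $V$ be the sum of all irreducible subspaces of dimension at least $\sqrt D$. We first show that $\dim V\ge n/2$. Choose $\sigma$ with $d_\sigma=D$. If $\pi'$ occurs in $\sigma\otimes\pi$, then $\sigma$ occurs in $\pi'\otimes\bar\pi$, so $d_\pi d_{\pi'}\ge D$. All constituents of $\sigma\otimes V^\perp$ therefore have dimension at least $\sqrt D$. The representation $\sigma\otimes\C^G$ is a sum of $D$ copies of $\C^G$, as its character shows. Hence $D\dim V^\perp\le D\dim V$.

For a unit vector $v\in V$, the positive semidefinite matrix $n^{-1}\sum_gU_gvv^*U_g^*$ has trace one, is supported on $V$, and commutes with all $U_g$. Its nonzero eigenvalues thus have multiplicity at least $\sqrt D$. Its norm is at most $1/\sqrt D$, and we may use $B=\sqrt D$.
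\end{proof}

\begin{corollary}\label{c:groups}
Fix $\nu>0$, $\kappa\ge\kappa_0$ and $0<\eps\le1/4$, and consider a sequence of finite groups with orders $n\to\infty$. In the model \eqref{P}, there are non-adaptive schemes that are $\eps$-accurate on $\X_\kappa$ with total dose $\mathcal O(n)$ if and only if the groups have abelian subgroups of bounded index.
\end{corollary}

\begin{proof}
By Theorems~\ref{t:main} and~\ref{t:designs}(b), such schemes exist if and only if $D$ is bounded. By Frobenius reciprocity, $D$ is at most the index of any abelian subgroup. Conversely, by a theorem of Isaacs and Passman, every finite group has an abelian subgroup whose index is bounded by a function of $D$ alone \cite[Chapter~12]{Isa}.
\end{proof}

\begin{remark}
For abelian $G$, fixed $\kappa$, $\eps\le1/60$ and $\nu\le n/\log n$, Theorems~\ref{t:main} and~\ref{t:converse} determine the optimal sampling complexity and total dose in the model \eqref{P} up to constant factors:
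\[
M\asymp\frac n{\eps^2}\Bigl(\frac1\nu+\frac1{\nu^2}\Bigr),\qquad N\asymp\frac n{\eps^2}\Bigl(1+\frac1\nu\Bigr).
\]
\end{remark}

The factor $1+1/\nu$ has a simple meaning. A photon that arrives alone carries no information about the Fourier phases, whereas a pair is worth, up to a constant, as much as a photon with known pose.

We have not optimized the powers of $\kappa$ and $D$, and we do not claim that the bounds of Theorems~\ref{t:gauss} and~\ref{t:designs} are attained. Our model does not include sub-pixel shifts or tomographic projections. It also remains open whether a polynomial-time method can avoid the additive term in Theorem~\ref{t:spectral}.

\end{document}
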